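# ON NESTED PRODUCTION SCHEDULES FOR THE WAGNER-WHITIN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Economic Order Quantity (EOQ) model, rounding order frequencies up to powers of two gives nested schedules, adds no holding cost, and less than doubles the number of set-ups. We prove the same for the Dynamic Lot Size (DLS) model with arbitrary demands and holding costs. If set-ups are inserted greedily and never moved, then for every $m\ge2$ the first $2m-2$ of them incur no more holding cost than the best schedule with $m$ set-ups. No ordering rule improves this guarantee for one $m$ while keeping it for all smaller $m$. With stationary set-up and unit production costs, one ordering therefore comes within a factor 2 of the least avoidable cost for every value of the set-up cost, and this factor is best possible. An application to multistage systems with a common demand pattern is given.

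**Keywords:** lot sizing, nested schedules, greedy algorithm, worst-case analysis.

---

Tunçel and Jackson [TJ91] showed that $Y_n(m)$, the least cost of an $n$-period DLS plan with $m$ set-ups, is convex when unit production costs are stationary, as the EOQ cost is convex in the order frequency. The EOQ model has a second useful property: a single nested family of schedules serves every frequency well. We ask whether $Y_n$ has this property too. Can the periods be ranked once, so that every $m$ is served by a short initial segment of the ranking? We show that $2m-2$ set-ups always suffice to match the holding cost of the best $m$, and that this bound cannot be lowered for any $m$ without being raised for a smaller one.

For nested and power-of-two schedules under constant demand, see Maxwell and Muckstadt [MM85] and Roundy [Ro86]. For the way in which optimal DLS schedules change with $m$, see van Hoesel and Wagelmans [HW00]. The best earlier answer to our question that we know of comes from Chrobak, Kenyon, Noga and Young [CKNY08]. Their doubling method for incremental medians applies here and multiplies the number of set-ups by 4, or by $e$ in expectation if randomized. The classical analysis of greedy selection [NWF78] guarantees, after $j$ steps, a fraction $1-e^{-j/k}$ of the saving attainable with $k$ choices. We obtain the entire saving at $j=2k-1$.

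A factor 2 for the *total* cost of multistage systems with dynamic demand is already known. Roundy [Ro93] obtained it for stationary costs and one end product, and Levi, Roundy and Shmoys [LRS06] for assembly systems with more general holding costs. Our contributions are the guarantee with no increase in holding cost, its validity for all $m$ at once, and the lower bounds.

We begin with the EOQ model in continuous time. At order frequency $M$, the set-up and holding costs per unit time are $KM$ and $hd/(2M)$. Replace $M$ by the least power of two that is at least $M$, and start all schedules at time zero. The first cost less than doubles and the second does not increase. Of any two rounded schedules, one contains the other. This argument depends on equal reorder intervals, which have no special merit when demand varies.

For the DLS model, let $d_j\ge0$ and $h_j\ge0$ be the demand and unit holding cost in period $j\in\{1,\dots,n\}$. We assume $d_1>0$, so that a set-up in period 1 is compulsory. A *schedule* is a set $S\subseteq\{2,\dots,n\}$ of further production periods. Let $s_S(t)$ be the last period of $S\cup\{1\}$ that is not later than $t$. The holding cost of $S$ is

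$$\mathcal H(S)=\sum_{t=1}^n d_t\,\eta(s_S(t),t),\qquad \eta(s,t)=\sum_{j=s}^{t-1}h_j .$$

We call these holding costs *linear*. We also consider *general* holding costs, as in [LRS06], where $\eta(s,t)$ is any function that is nonincreasing in $s$ and has $\eta(t,t)=0$. These cover, for example, goods that deteriorate with age. In either case put

$$y(k)=\min\{\mathcal H(S):|S|=k\},\qquad 0\le k\le n-1 .$$

This function is nonincreasing. With a stationary set-up cost $K$ and unit production cost $c$,

$$Y_n(k+1)=\Big[K+c\sum_t d_t\Big]+\big[Kk+y(k)\big].$$

Every plan pays the first bracket. We therefore call $K|S|+\mathcal H(S)$ the *avoidable cost* of $S$.

A *list* is an ordering of the periods $2,\dots,n$. Its prefix $P_j$ is the set of its first $j$ entries. We take $P_j$ to be empty for $j\le0$ and to be the whole set for $j\ge n-1$. A list is *greedy* if each entry reduces $\mathcal H$ as much as possible, given the entries before it. Ties may be broken arbitrarily. We write $G_j$ for the prefixes of a greedy list. In general, no list consists of optimal schedules.

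**Example:** Let $n=4$, $d=(1,1,2,6)$ and $(h_1,h_2,h_3)=(6,2,1)$. The schedules $\{2\},\{3\},\{4\}$ have holding costs $22,12,22$. The schedules $\{2,3\},\{2,4\},\{3,4\}$ have holding costs $6,4,6$. Thus the best single period is not part of the best pair. □

It will be convenient to charge holding cost to intervals of periods.

**Proposition 1.** *For $2\le a\le b\le n$, give the interval $[a,b]$ the weight*

$$\mu_{ab}=d_b\big(\eta(a-1,b)-\eta(a,b)\big)\ge0 .$$

*Then $\mathcal H(S)$ is the total weight of the intervals that $S$ misses. For linear holding costs, $\mu_{ab}=h_{a-1}d_b$. With general holding costs, any nonnegative weights can occur.*

**Proof:** The schedule $S$ misses $[a,b]$ exactly when $a>s_S(b)$. The sum of $\mu_{ab}$ over these $a$ telescopes to $d_b\,\eta(s_S(b),b)$. To realize given weights, take $d_t=1$ and $\eta(s,t)=\sum_{a=s+1}^t\mu_{at}$. □

We can now state the main result. A schedule with $k$ elements has $m=k+1$ set-ups, so a schedule with $2k-1$ elements has $2m-2$.

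**Theorem 1.** *For general holding costs, every greedy list satisfies*

$$\mathcal H(G_{2k-1})\le y(k),\qquad k=0,1,\dots,n-1 .$$

**Proof:** The claim is trivial if $k=0$ or $2k-1\ge n-1$. Otherwise fix a schedule $Q$ with $|Q|=k$ and $\mathcal H(Q)=y(k)$.

Alongside each greedy step we *mark* one period, which need not be the period that the greedy rule selects. Call an interval *live* if it meets $Q$ and contains no marked period. Call a maximal interval of unmarked periods a *run*. Let $W_j$ be the total weight of the live intervals after $j$ steps. We maintain two conditions:

$$\text{no live interval meets }G_j, \tag{1}$$

$$\mathcal H(G_j)\le\mathcal H(Q)+W_j . \tag{2}$$

Both hold for $j=0$ by Proposition 1.

Suppose they hold after $j$ steps and some element of $Q$ is unmarked. Let $p$ be the next entry of the greedy list. We choose the period $z$ to be marked as follows.

- If $p$ lies in a run $J$ that meets $Q$, let $z$ be the period nearest to $p$ in the smallest interval containing $Q\cap J$. A live interval containing $p$ lies in $J$ and meets $Q\cap J$, so it contains $z$.
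- Otherwise no live interval contains $p$. Let $z$ be any unmarked element of $Q$.

In both cases, no interval containing $p$ is live once $z$ is marked. Hence (1) is preserved.

The intervals that cease to be live have total weight $W_j-W_{j+1}$. They all contain $z$, and by (1) they all miss $G_j$. Since $p$ is a greedy choice,

$$\mathcal H(G_j)-\mathcal H(G_{j+1})\ \ge\ \mathcal H(G_j)-\mathcal H(G_j\cup\{z\})\ \ge\ W_j-W_{j+1}.$$

Hence (2) is preserved.

It remains to count the steps. Let

$$\Phi=2\,(\text{number of unmarked elements of }Q)-(\text{number of runs that meet }Q).$$

Initially $\Phi=2k-1$, and $\Phi\ge1$ as long as an element of $Q$ is unmarked. If $z\in Q$, the first term falls by 2 and the number of runs meeting $Q$ falls by at most 1. If $z\notin Q$, then $z$ lies strictly between two elements of $Q$ in its run, and the number of runs meeting $Q$ rises by 1. Each step therefore lowers $\Phi$ by at least 1.

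After some $j\le2k-1$ steps, all of $Q$ is marked. Then $W_j=0$, and (2) gives $\mathcal H(G_{2k-1})\le\mathcal H(G_j)\le\mathcal H(Q)$. □

**Corollary 1.** *For every stationary set-up cost $K\ge0$, some prefix of a greedy list has at most twice the least avoidable cost. The list does not depend on $K$.*

**Proof:** If $k$ minimizes $Kk+y(k)$, then $G_{2k-1}$ has avoidable cost at most $2Kk+y(k)$. □

Theorem 1 also brackets the whole function $y$, since $\mathcal H(G_{2k-1})\le y(k)\le\mathcal H(G_k)$. These bounds are cheap to obtain.

**Proposition 2.** *For linear holding costs, a greedy list and all the values $\mathcal H(G_j)$ can be computed with $O(n\log n)$ arithmetic operations and comparisons.*

**Proof:** Put $H_p=\sum_{j<p}h_j$ and $D_p=\sum_{j<p}d_j$. Let $a<b$ be consecutive production periods, with $b=n+1$ after the last one. Inserting $p$ between them saves

$$(H_p-H_a)(D_b-D_p).$$

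This expression is nonpositive for $p$ outside $(a,b)$, so we may maximize it over all $p$. If the maximum is not positive, every period in $(a,b)$ saves zero.

The expression is an affine function of the point $(H_p,D_p,H_pD_p)$. After $O(n\log n)$ preprocessing, an affine function can be maximized over $n$ fixed points of $\mathbb R^3$ in $O(\log n)$ time [Ed87]. Keep the best insertion for each lot in a heap. Each greedy step then needs at most two new maximizations. □

We turn to lower bounds. They apply to all lists, and they persist even if the holding cost may exceed $y(k)$ by a large constant factor.

The linear instances we use have the following form. Let $R$ be a large integer and let $h_j=1$ for all $j$. After period 1, demand occurs only in certain periods, called *epochs*, the last of which is period $n$. Epoch $x$ comes $R^{u(x)}$ periods after the previous demand and has demand $R^{v(x)}$, where $u(x)\ge0$ and $v(x)$ are integers.

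Postponing each set-up to the first epoch at or after it increases neither the size nor the holding cost of a schedule, and it preserves inclusions between schedules. We may therefore work with nested sets of epochs. For these, Proposition 1 holds with the weight $R^{u(x)+v(x')}$ on the interval of epochs $[x,x']$. We call $u(x)+v(x')$ its *exponent*.

**Theorem 2.** *For every $k\ge2$ and $C\ge1$, there is an instance with linear holding costs $h_j=1$ in which no list satisfies both*

$$\mathcal H(P_{2i-1})\le C\,y(i)\quad(1\le i<k)\qquad\text{and}\qquad\mathcal H(P_{2k-2})\le C\,y(k).$$

**Proof:** Put $\lambda_k=0$ and $\lambda_{i-1}=2\lambda_i+2$ for $i=k,\dots,1$. Take epochs

$$a_1<p_1<a_2<p_2<\dots<a_{k-1}<p_{k-1}<a_k$$

with the following data.

| epoch | $a_i\ (i<k)$ | $p_i$ | $a_k$ |
|---|---|---|---|
| $u$ | $\lambda_{i-1}$ | $\lambda_i+1$ | $\lambda_{k-1}$ |
| $v$ | $-\lambda_i-3$ | $-\lambda_i-1$ | $0$ |

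Along the epochs, $u$ is nonincreasing and $v$ is nondecreasing. Enlarging an interval therefore never lowers its exponent.

We first bound $y(i)$. For $i<k$, use the schedule $\{a_1,\dots,a_{i-1},p_i\}$. The maximal intervals it misses are:

- the singletons $\{p_j\}$ with $j\le i-2$, of exponent $0$;
- $[p_{i-1},a_i]$, of exponent $\lambda_i$, or $\{a_1\}$, of exponent $\lambda_1-1$, when $i=1$;
- $[a_{i+1},a_k]$, of exponent $\lambda_i$.

For $i=k$, the schedule $\{a_1,\dots,a_k\}$ misses only the singletons $\{p_j\}$. Thus, as $R\to\infty$,

$$y(i)=O(R^{\lambda_i}),\qquad 1\le i\le k. \tag{3}$$

For $i<k$, call a set of epochs *$i$-adequate* if it contains $a_1,\dots,a_{i-1}$ and meets both $[a_i,p_i]$ and $[p_i,a_k]$. Call it *$k$-adequate* if it contains $a_1,\dots,a_k$. The singleton $\{a_j\}$ with $j<i$ has exponent $\lambda_j-1\ge\lambda_i+1$. The intervals $[a_i,p_i]$ and $[p_i,a_k]$ have exponent $\lambda_i+1$, and $\{a_k\}$ has exponent 2. Hence

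$$\mathcal H(S)\ge R^{\lambda_i+1}\quad\text{if }S\text{ is not }i\text{-adequate}. \tag{4}$$

Consider any list, with its prefixes moved to epochs, so that $|P_j|\le j$. Suppose that $P_{2i-1}$ is $i$-adequate for every $i<k$. We claim that

$$P_{2i-1}=\{a_1,\dots,a_{i-1},\,p_1,\dots,p_i\},\qquad 1\le i<k .$$

For $i=1$, only $p_1$ lies in both required intervals. For $i>1$, the set $P_{2i-1}$ has room for two elements beyond $P_{2i-3}$. One of them must be $a_{i-1}$. All elements accounted for so far precede $a_i$, so the other must lie in both $[a_i,p_i]$ and $[p_i,a_k]$. It is therefore $p_i$, which proves the claim.

In particular, $P_{2k-3}$ has $2k-3$ elements and contains neither $a_{k-1}$ nor $a_k$. So $P_{2k-2}$ is not $k$-adequate. For large $R$, the theorem follows from (3) and (4). □

**Corollary 2.** *The factor 2 in Corollary 1 cannot be reduced by any choice of list, even for linear holding costs with $h_j=1$.*

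**Proof:** In the instance just constructed, every list has an index $i\le k$ such that its $i$-adequate prefixes all have length at least $(2-1/k)\,i$. Take $K=R^{\lambda_i+1/2}$. By (3), the least avoidable cost is at most $K(i+O(R^{-1/2}))$. By (4), every prefix has avoidable cost at least $K\min\{(2-1/k)\,i,\ R^{1/2}\}$. Let $R\to\infty$, and then $k\to\infty$. □

Stationarity of the set-up cost is needed in Corollary 1. Without it, the model contains the online bidding problem.

**Example:** Let a set-up in period $j\ge2$ cost $\theta(j-1)$, and ask for one list that serves every $\theta>0$. Let the only demand after period 1 be $d_n=1$, and choose linear holding costs with $\eta(j,n)=R^{-2j}-R^{-2n}$.

For $\theta=R^{1-2j}$, the schedule $\{j\}$ has avoidable cost at most $\theta(j-1+1/R)$. A schedule with no period in $[j,n]$ costs at least $\theta R/2$. For large $R$, a good prefix must therefore extend to the first entry that is at least $j$.

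The bidding lower bound of [CKNY08] states the following. If $\rho<4$ and $n$ is large, every ordering of $1,\dots,n-1$ has a threshold $T\le n-1$ such that its terms, up to and including the first that is at least $T$, sum to more than $\rho T$. Thus no factor below 4 is possible. □

The main use of nested schedules is to coordinate several items. Consider an acyclic production network with no capacities, lead times, initial stocks or backlogging. One unit of item $j$ uses $\alpha_{ij}\ge0$ units of item $i$. The external demand for item $i$ is $\beta_id_t$ with $\beta_i\ge0$, so all demands follow a common pattern. This is automatic when only one item is sold. We assume that every item is needed, and hence is made in period 1.

A set-up for item $i$ costs $\kappa_i\ge0$ in any period. A unit of item $i$ that is made in period $s$ and leaves the system in period $t$, alone or inside another item, incurs the echelon holding cost $e_i\,\eta(s,t)$, where $e_i\ge0$. Let $C^*$ be the least total set-up and holding cost.

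Following [Ro86], a *route* is a directed path $r=(i_1,\dots,i_l)$ in the network, with $l\ge1$. Its weight is

$$w_r=e_{i_1}\,\alpha_{i_1i_2}\cdots\alpha_{i_{l-1}i_l}\,\beta_{i_l}.$$

Replacing the EOQ holding term in Roundy's relaxation by $y$ gives

$$B=\min_{(k_i)}\Big\{\sum_i\kappa_i(1+k_i)+\sum_r w_r\max_{i\in r}y(k_i)\Big\},$$

where each $k_i$ ranges over $0,\dots,n-1$. This problem involves only the numbers of set-ups. A greedy list supplies their timing.

**Theorem 3.** *In this network model, with general holding costs, consider any feasible plan in which item $i$ has $k_i$ set-ups after period 1. There is a feasible plan that makes each item $i$ only in the periods $\{1\}\cup G_{2k_i-1}$ and has no greater echelon holding cost for any item. Moreover, $B\le C^*\le2B$.*

**Proof:** Let $S_i$ be the schedule of item $i$ in the given plan. Follow a portion of item $i_1$ along a route $r$ to the external demand of period $t$. It passes through production periods $t_1\le\dots\le t_l\le t$, one for each item of $r$. Hence $t_1\le s_{S_i}(t)$ for every $i\in r$. Summing over $t$, the holding cost of item $i_1$ on this route is at least

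$$w_r\max_{i\in r}\mathcal H(S_i)\ \ge\ w_r\max_{i\in r}y(k_i).$$

Summing over routes and adding the set-up costs gives $B\le C^*$.

For the new plan, let $S_r$ be the smallest of the nested sets $G_{2k_i-1}$, $i\in r$. Make the portion of item $i_1$ needed for route $r$ and period $t$ in period $s_{S_r}(t)$. This period is allowed for item $i_1$. Deleting the first item of $r$ can only enlarge $S_r$, so the portion is made no later than the item that uses it. The plan is therefore feasible.

By Theorem 1, its holding cost on route $r$ is

$$w_r\,\mathcal H(S_r)\ \le\ w_r\,y\Big(\min_{i\in r}k_i\Big)=w_r\max_{i\in r}y(k_i).$$

This proves the first assertion. Applying the same construction to a minimizer in the definition of $B$ gives $C^*\le2B$. □

For constant demand in continuous time, the corresponding relaxation is within about 2% of the optimum [Ro86]. Varying demand can create a much larger gap, even in a *serial* system, where stage $r+1$ supplies stage $r$ and only stage 0 has external demand. The construction that shows this also strengthens Theorem 2 for general holding costs: a fixed allowance of spare set-ups does not reduce the factor 2.

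**Theorem 4.** *Let $L\ge2$ and $\rho_L=2L/(L+1)$. With general holding costs, the following hold.*

*(i) For every $0<\rho<\rho_L$ and $C\ge1$, there is an instance in which every list has $\mathcal H(P_{\lfloor\rho k+C\rfloor})>C\,y(k)$ for some $k$.*

*(ii) The supremum of $C^*/B$ over serial systems with $L$ stages is at least $\rho_L$. For $L=2$ it equals $4/3$.*

*For $L\le3$, both statements also hold for linear holding costs with $h_j=1$.*

**Proof:** Divide the periods after period 1 into $N$ blocks, and number the periods of each block $1,\dots,2^L-1$. For $0\le r<L$, let $Q_r$ consist of the periods whose number is an odd multiple of $2^r$. Then $|Q_r|=q2^{-r}$, where $q=N2^{L-1}$. The intervals of *level $r$* are

$$(p-2^r,\,p]\quad\text{and}\quad[p,\,p+2^r),\qquad p\in Q_r .$$

Each interval of level $r+1$ contains one of level $r$. So $Q_r$ meets every interval of level $r$ or higher.

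Give the intervals of level $r$ the weight $R^{r+1}$, and all other intervals the weight zero. With $\lambda_r=r$, and $N$ and $L$ fixed, we have

$$\mathcal H(Q_r)=O(R^{\lambda_r}),\qquad \mathcal H(S)\ge R^{\lambda_r+1}\ \text{ if }S\text{ misses an interval of level }r. \tag{5}$$

The rest of the argument uses only (5). A linear instance satisfying (5) for $L\le3$ is given in the appendix.

Suppose that $S_0\supseteq S_1\supseteq\dots\supseteq S_{L-1}$ and that each $S_r$ meets every interval of level $r$. Put $x_r=|S_r\cap Q_r|$, so that $x_0=q$. The neighborhoods $(p-2^r,p+2^r)$, $p\in Q_r$, are disjoint and avoid every $Q_i$ with $i>r$. Each contains an element of $S_r$, and contains two if $p\notin S_r$. Also, $S_r$ contains $S_i\cap Q_i$ for all $i>r$. Therefore

$$|S_r|\ \ge\ 2|Q_r|-x_r+\sum_{i>r}x_i .$$

Multiply by $\kappa_r$, where $\kappa_0=1$ and $\kappa_r=2^{r-1}$ for $r\ge1$, and sum over $r$. Since $\kappa_i=\sum_{r<i}\kappa_r$ for $i\ge1$, all the $x_i$ except $x_0$ cancel. Since $\sum_r\kappa_r|Q_r|=q(L+1)/2$, we obtain

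$$\sum_r\kappa_r|S_r|\ \ge\ qL\ =\ \rho_L\sum_r\kappa_r|Q_r| . \tag{6}$$

For (i), let $S_r$ be the shortest prefix of the list that meets every interval of level $r$. These sets are nested as required. By (6), $|S_r|\ge\rho_L|Q_r|$ for some $r$. For large $N$, this exceeds $\rho|Q_r|+C$. For large $R$, (5) then gives the assertion with $k=|Q_r|$.

For (ii), give stage $r$ the set-up cost $\kappa_r$ and the factor $e_r=R^{-\lambda_r-1/2}$, with unit usage and demand coefficients. Choosing $k_r=|Q_r|$ shows that

$$B\le\sum_r\kappa_r+\frac{q(L+1)}2+O(R^{-1/2}).$$

In any feasible plan, for $r=0,1,\dots$ in turn, postpone each batch of stage $r+1$ to the first production period of stage $r$ at or after it. Drop the batch if there is no such period. This makes the schedules nested without increasing cost.

If the schedule of some stage $r$ misses an interval of level $r$, the plan costs at least $R^{1/2}$ by (5). Otherwise it costs at least $qL$ by (6). Letting $R\to\infty$ and then $N\to\infty$ proves the lower bound. The matching upper bound for $L=2$ is in the appendix. □

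The marking argument also applies outside lot sizing.

**Corollary 3.** *(i) Suppose facilities are placed at vertices of a tree with nonnegative edge lengths, and each client pays a nondecreasing function of its distance to the nearest facility. For every $k\ge1$, the first $2k-1$ facilities chosen greedily cost no more than the best $k$.*

*(ii) Suppose a sequence is cut into consecutive parts, where the part between cuts $a$ and $b$ costs $w(a,b)$. Assume that $w(a,a)=0$ and*

$$w(a,c)+w(b,d)\le w(a,d)+w(b,c)\qquad(a\le b\le c\le d).$$

*For every $m\ge2$, greedy splitting into $2m-2$ parts costs no more than the best partition into $m$ parts.*

*In both cases the greedy process stops early if all choices have been used.*

**Proof:** In (i), the cost of a nonempty set of facilities is a constant plus the total weight of the balls that it misses, for suitable nonnegative weights. Balls are subtrees. Repeat the proof of Theorem 1, taking the runs to be the components of the unmarked forest. If $p$ lies in a run $J$ that meets $Q$, let $z$ be the vertex at which the path from $p$ first meets the smallest subtree containing $Q\cap J$. Every live subtree containing $p$ contains $z$. If $z\notin Q$, deleting $z$ separates two elements of $Q\cap J$. The rest of the proof is unchanged.

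In (ii), put

$$\mu_{ab}=w(a-1,b+1)-w(a,b+1)-w(a-1,b)+w(a,b)\ge0 .$$

Telescoping gives

$$\sum_{s<a\le b<t}\mu_{ab}=w(s,t)-\sum_{j=s}^{t-1}w(j,j+1).$$

So the cost of a partition is a constant plus the weight of the intervals missed by its cuts. Apply Theorem 1 with $k=m-1$. □

Tunçel and Jackson observed that convexity of $Y_n$ leaves the production periods still to be chosen for each $m$. Theorem 1 shows that one greedy list makes this choice for every $m$, and for every item of a network with a common demand pattern. It adds no holding cost and uses fewer than twice as many set-ups.

For general holding costs, the factor 2 is best possible in every version considered here. For linear holding costs, it is best possible in the exact sense of Theorem 2 and Corollary 2. Two related constants for linear holding costs remain undetermined: the best multiplier of $k$ when a fixed number of spare set-ups is allowed, and the worst ratio $C^*/B$ over all networks. Our results place both between $3/2$ and $2$.

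## Appendix

**Details in the proof of Theorem 4**

*Linear holding costs.* For $L=3$, let each block consist of seven epochs. In block $j$ take

$$u=(21,16,12,10,9,4,0)+30j,\qquad v=(-20,-16,-11,-10,-8,-4,1)-30j,$$

where the shift is applied to each coordinate. An interval with ends in different blocks has exponent at most $21+1-30<0$. Within a block, exponents increase with inclusion, and they take the following values.

| $r$ | intervals of level $r$ | their exponent | maximal intervals missed by $Q_r$ | largest exponent |
|---|---|---|---|---|
| 0 | $\{1\},\{3\},\{5\},\{7\}$ | 1 | $\{2\},\{4\},\{6\}$ | 0 |
| 1 | $[1,2],[2,3],[5,6],[6,7]$ | 5 | $\{1\},[3,5],\{7\}$ | 4 |
| 2 | $[1,4],[4,7]$ | 11 | $[1,3],[5,7]$ | 10 |

Thus (5) holds with $(\lambda_0,\lambda_1,\lambda_2)=(0,4,10)$. For $L=2$, keep only the first three epochs of each block. In both cases, schedules are moved to epochs before (6) is applied.

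*The upper bound for two stages.* Let $(k_1,k_0)$ attain $B$. We may assume $k_1\le k_0$, since otherwise lowering $k_1$ to $k_0$ does not increase the objective. Let $Q$ and $Q'$ be schedules attaining $y(k_1)$ and $y(k_0)$.

For each element of $Q$, take the nearest element of $Q'$ at or before it and the nearest at or after it, when these exist. Let $Q''$ be the set of elements taken. Then $|Q''|\le2k_1$. An interval that meets both $Q$ and $Q'$ also meets $Q''$, so

$$\mathcal H(Q'')\le y(k_1)+y(k_0)\le2y(k_1).$$

A nested pair $S_1\subseteq S_0$ defines a feasible plan, as in the proof of Theorem 3. We choose $(S_1,S_0)$ at random.

- If $k_0\ge2k_1$, use $(Q,\,Q\cup Q')$ with probability $2/3$, and $(Q'',\,Q')$ otherwise. The expected sizes are at most $4k_1/3$ and $k_0+2k_1/3\le4k_0/3$. The expected values of $\mathcal H$ are at most $4y(k_1)/3$ and $y(k_0)$.
- If $k_0=\gamma k_1$ with $k_1>0$ and $1\le\gamma<2$, use $(Q,\,Q\cup Q')$ with probability $\gamma/3$, and $(Q',\,Q')$ otherwise. The expected sizes are at most $k_1(4\gamma-\gamma^2)/3\le4k_1/3$ and $4k_0/3$. The values of $\mathcal H$ are at most $y(k_1)$ and $y(k_0)$.

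In either case the expected cost is at most $4B/3$, so $C^*\le4B/3$.
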